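# The Exact Trade-off Between Sampling Time and Contraction Rate for Sparse Bayesian Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction theorems for Bayesian deep networks concern the exact posterior, whereas what one computes is the output of a Markov chain. We determine the rate of this output, as a function of running time, for sparse Bayesian Kolmogorov–Arnold networks (KANs) with learned wiring. Consider functions on $[0,1]^d$ composed of $s$-smooth maps of $t$ variables, affine maps and ReLUs. After $\exp(n^\tau)\,\mathrm{poly}(n)$ steps, annealed single-site Metropolis sampling has worst-case $L^2$ error $n^{-\zeta(\tau)+o(1)}$, where

$$\zeta(\tau)=\min\left\{\frac{s\,[1+\tau(d/t-1)]}{2s+d},\ \frac{s}{2s+t}\right\}.$$

No complexity assumption is used. The curse of dimensionality is thus present in full at polynomial time, and it disappears exactly at $\tau=t/(2s+t)$. The lower bound extends to fixed-depth priors, and to every posterior-invariant chain that starts from the empty network and activates at most $n^\tau$ coefficients per step. On anisotropic Besov spaces, by contrast, the annealed sampler attains the near-minimax rate adaptively in polynomial time.

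## 1 Introduction

KANs place a learnable spline on each edge of a network (Z. Liu et al., 2024). Oh et al. (2026) proved that spike-and-slab posteriors on KANs contract at near-minimax rates over anisotropic Besov spaces, and at dimension-free rates over their compositions. Parallel results for ReLU networks include Polson and Ročková (2018), Schmidt-Hieber (2020) and Suzuki and Nitanda (2021). The compositional rates are a standard explanation of how deep networks escape the curse of dimensionality.

These theorems assume an exact posterior or a global minimizer, and Oh et al. leave computation as an open problem. We ask which of the rates a sampler delivers, and how long it takes.

Earlier work on Bayesian computation has mostly studied mixing. There are results for variable selection (Yang et al., 2016), trees (Kim and Ročková, 2023; Tan et al., 2024), networks with one hidden layer (McDonald and Barron, 2024) and wide networks (Tiwary et al., 2026). Free-energy barriers give lower bounds in planted models (Jerrum, 1992; Ben Arous et al., 2020a,b) and for certain Gaussian priors (Bandeira et al., 2023). These works do not determine the nonparametric rate of a sampler for a sparse deep network.

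Our upper bounds do not use mixing. They start from the principle of K. Liu et al. (2024) that a reversible chain quickly becomes locally stationary. We show that local stationarity forces a good global fit, because a few new coefficients can overwrite an arbitrary KAN on a region while preserving it elsewhere. Related patching arguments appear in multi-group learning and multicalibration (Tosh and Hsu, 2022; Błasiok et al., 2024). We control overfitting by the bookkeeping of annealed importance sampling (Neal, 2001).

We make three contributions. First, we prove an oracle inequality for the sampler, valid for every bounded regression function, which gives adaptive Besov rates in polynomial time. Second, and principally, we determine the exact trade-off between time and rate on compositional classes. Third, we show that better local proposals cannot improve this trade-off.

The upper bounds use a prior with learned wiring and finite-precision coefficients. The lower bound also covers the layered, fixed-depth Bernoulli prior of Oh et al.

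## 2 Model assumptions and setup

**Notation.** Let $\mathcal{UB}$ be the set of measurable functions from $[0,1]^d$ to $[-1,1]$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. The norm and inner product of $L^2(P_X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Constants $c,C$, and those implicit in $\lesssim$, depend only on fixed parameters of the model and the function class. All statements concern sufficiently large $n$.

**Regression model.** The observations are $Y_i=f_0(X_i)+\sigma_0\varepsilon_i$ for $i\le n$, with independent $X_i\sim P_X$ and $\varepsilon_i\sim N(0,1)$. Up to a constant, the negative log-likelihood is

$$\ell(f,\sigma)=n\log\sigma+\frac{\mathrm{RSS}(f)}{2\sigma^2},\qquad \mathrm{RSS}(f)=\sum_{i=1}^n(Y_i-f(X_i))^2 .$$

### 2.1 Kolmogorov–Arnold networks

Fix integers $m\ge2$ and $b\ge3$. Let $\psi_m$ be the cardinal B-spline of degree $m$, and put $B_l(z)=\psi_m(2z-l)$ and $\operatorname{SiLU}(z)=z/(1+e^{-z})$. A network has $d$ input nodes, with values $z_v=x_v$, and $n^b$ hidden nodes, with values

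$$z_v=\sum_{w\ne v}\phi_{vw}(z_w),\qquad \phi_{vw}(z)=\theta_{vw*}\operatorname{SiLU}(z)+\sum_{|l|\le n^b}\theta_{vwl}B_l(z).$$

The edges carrying a nonzero coefficient must form an acyclic graph. These are the edge functions of Oh et al., with no prescribed layers. The $T$ coefficients lie in $\Gamma=n^{-b}\mathbb Z\cap[-n^b,n^b]$.

A *state* is a triple $\omega=(\theta,o,\sigma)$. Here $o$ is a hidden node designated as the output, and $\sigma$ is one of $n+1$ equally spaced points spanning a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. Write

$$f_\omega=\operatorname{clip}(z_o),\qquad \ell(\omega)=\ell(f_\omega,\sigma),\qquad |\omega|=\|\theta\|_0 .$$

The prior $\Pi$ is Bernoulli spike-and-slab. Each coefficient is independently nonzero with probability $1/(nT)$, and is then uniform on $\Gamma\setminus\{0\}$. We condition on acyclicity. The variables $o$ and $\sigma$ are independent and uniform. Let $\pi_\beta\propto e^{-\beta\ell}\,\Pi$, so that $\pi_1$ is the posterior.

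### 2.2 The sampler

The Metropolis kernel $P_\beta$ picks one of the $T+2$ coordinates of $\omega$ uniformly and proposes a uniform value for it. It accepts the resulting $\omega'$ with probability $\min\{1,\pi_\beta(\omega')/\pi_\beta(\omega)\}$, rejecting cyclic networks. A step takes polynomially many arithmetic operations and evaluations of elementary functions.

Put $K=\lceil\log_2n\rceil$ and $\beta_j=2^{j-K}$. The sampler with *run length* $R$ is as follows.

1. Start at $\theta=0$, with any $o$ and $\sigma$.
2. In stage $j=0,\dots,K-1$, run $P_{\beta_j}$ for an independent number of steps, uniform on $\{0,\dots,R-1\}$.
3. In stage $K$, run $P_1$. Call the successive states $\omega_0,\omega_1,\dots$.

An *output* $\hat f$ is any deterministic convex combination of $f_{\omega_0},\dots,f_{\omega_R}$, such as one draw or the Monte Carlo mean. It costs at most $(K+1)R$ steps.

### 2.3 Function classes

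For $\mathbf s\in(0,\infty)^d$, $p\in(0,\infty]$ and a fixed radius $C_B$, let $\mathcal B^{\mathbf s}_p$ consist of the $f\in\mathcal{UB}$ whose directional differences satisfy

$$\big\|\Delta_{he_i}^{\lfloor s_i\rfloor+1}f\big\|_{L^p}\le C_Bh^{s_i}\qquad(h>0,\ i\le d).$$

This is an anisotropic Besov ball with $q=\infty$, so results for it cover every $q$. Put $\tilde s=(\sum_i1/s_i)^{-1}$.

For $s\ge1$ and $1\le t\le d$, let $\mathcal C(s,t,J)$ consist of the $f\in\mathcal{UB}$ computed from $x_1,\dots,x_d$ by at most $J$ gates. Each gate is one of the following:

- a function of $t$ earlier values with Hölder norm $\|h\|_{C^s(\mathbb R^t)}\le1$;
- an affine function of earlier values with coefficients in $[-2,2]$;
- the positive part of an earlier value.

At $s=1$ the first condition means bounded and Lipschitz, and we recover the usual Lipschitz composition model. For $s>1$ we obtain the smooth composition model with finitely many kinks allowed. The case $t=1$ consists of superpositions of univariate functions and addition, for which KANs were designed.

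## 3 Main results

**Assumptions.** The following hold throughout.

- **(A1)** $f_0\in\mathcal{UB}$ and $\sigma_0\in[\underline\sigma,\overline\sigma]$.
- **(A2)** $P_X$ has a bounded density on $[0,1]^d$.
- **(A3)** $b\ge b_0(d,m)$, where $b_0$ is the constant in Lemma B.1.

**Proof strategy.** In $n^{O(k)}$ steps the chain can assemble any $k$-coefficient modification on unused nodes and then switch its output node. So each stage ends, with high probability, at a state that no such modification improves much. Overwriting one region at a time shows that this state fits nearly as well as any function that is piecewise a small network. Along the annealing schedule, these bounds replace the prior mass condition of Ghosal et al. (2000).

For the lower bound we construct a composition that is nearly orthogonal to every network with $2k$ coefficients. Growing to size $k$ then costs more in prior mass than it gains in likelihood.

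### 3.1 An oracle inequality

**Definition 3.1 (Patchwork).** A *$k$-patch* is a pair $(\chi,g)$ with $g=\operatorname{clip}(z')$, where $\chi$ and $z'$ are each computed by a hidden node of a network with at most $k$ nonzero coefficients. A *patchwork* is a finite family of $k$-patches $(\chi_q,g_q)_{q\ge1}$ whose regions $Q_q=\{\chi_q=1\}$ are disjoint.

Let $Z_q=\{\chi_q\notin\{0,1\}\}$ be the margins, and let $Z_0=[0,1]^d\setminus\bigcup_qQ_q$ be the uncovered set. Define

$$\mathcal E_{N,k}(f_0)=\min\Big\{\sum_{q\ge1}\int_{Q_q}(g_q-f_0)^2\,dP_X+\sum_{q\ge0}P_X(Z_q)\Big\},$$

where the minimum is over patchworks with at most $N$ patches.

**Theorem 3.2 (Oracle inequality).** There are constants $A_0,C$, depending only on $d,m,b,\underline\sigma,\overline\sigma$, with the following property. If $1\le k\le n$ and $R\ge n^{A_0k}$, then for every $r\ge0$,

$$\mathbb E\big[\|f_{\omega_r}-f_0\|^2+(\sigma(\omega_r)-\sigma_0)^2\big]\le C\sum_{j=0}^{K-1}\inf_{N\ge1}\Big\{\beta_j\,\mathcal E_{N,k}(f_0)+\frac{Nk\log n}{n}\Big\}.$$

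The same bound holds for $\mathbb E\|\hat f-f_0\|^2$. Expectations are over the data and the sampler.

*Proof.* See Appendix C.1. ∎

### 3.2 Anisotropic Besov spaces

**Theorem 3.3 (Adaptation in polynomial time).** There is $A$, depending only on $d,m,b,\underline\sigma,\overline\sigma$, such that the following holds for $R\ge n^A$. Whenever $\max_is_i<m+1$ and $\tilde s>(1/p-1/2)_+$,

$$\sup_{f_0\in\mathcal B_p^{\mathbf s}}\mathbb E\|\hat f-f_0\|^2\lesssim\Big(\frac{\log n}{n}\Big)^{2\tilde s/(2\tilde s+1)} .$$

*Proof.* See Appendix C.2. ∎

This is the minimax rate up to the logarithm. It covers the smoothness range of Oh et al., and neither the prior nor the sampler depends on $\mathbf s$ or $p$.

### 3.3 Compositional classes

Let $\zeta$ be as in the abstract. Its two branches meet at $\tau^*=t/(2s+t)$. For the rest of this section, $P_X$ is uniform and $\mathcal C=\mathcal C(s,t,J)$, with $1\le s\le m$ and fixed $J\ge d\,2^{t+3}$.

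**Theorem 3.4 (Exact trade-off).** Fix $\tau\ge0$ and a sufficiently large constant $A$, and let $R=\lceil n^A\exp(n^\tau)\rceil$. Every output of the sampler satisfies

$$\sup_{f_0\in\mathcal C}\mathbb E\|\hat f-f_0\|^2=n^{-2\zeta(\tau)+o(1)} .$$

*Proof.* See Appendix C.4. ∎

**Remark 3.5.** The kernel $P_1$ is irreducible and aperiodic. Letting $r\to\infty$ in the upper bound with $\tau=\tau^*$ therefore shows that the exact posterior attains the minimax exponent $s/(2s+t)$ on $\mathcal C$. In polynomial time the sampler attains only $s/(2s+d)$, the exponent for unstructured $s$-smooth functions of $d$ variables. For example, if $s=2$, $t=1$ and $d=10$, the exponent rises linearly from $1/7$ at $\tau=0$ to $2/5$ at $\tau=1/5$.

### 3.4 Extension to other samplers and fixed-depth priors

By a *layered prior* we mean the Bernoulli prior of Oh et al. (2026, Section 3.2), with inclusion probability equal to the reciprocal of the number of coefficients. Its depth is fixed, and its width, grid and slab scale are of polynomial size. Its continuous slab has sub-Weibull tails, and its variance density is supported and bounded below on $[\underline\sigma^2,\overline\sigma^2]$.

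**Theorem 3.6 (Barrier).** Let the prior be that of Section 2.1 or a layered prior, and fix $0<\tau<\tau^*$. There are $f_0=f_{0,n}\in\mathcal C$ with $\|f_0\|=n^{-\zeta(\tau)+o(1)}$ and the following property. Consider any Markov chain that

1. leaves the posterior invariant,
2. starts from the posterior conditioned on $\theta=0$, and
3. increases $\|\theta\|_0$ by at most $n^\tau$ per step.

With probability tending to one, every function $f$ visited in its first $\exp(n^\tau)$ steps satisfies

$$\|f\|^2\le Cn^{\tau-1}\log n=o(\|f_0\|^2).$$

*Proof.* See Appendix C.3. ∎

The chain may be nonreversible, use gradients, or resample all active coefficients exactly. Its draws and their averages are still asymptotically no better than the zero function.

**Remark 3.7.** A barrier persists without ReLU gates. In Lemma B.10, replace the triangle wave by $c\,a^{s-1}\cos(\pi\,\cdot/2)$. The outer gate is then $s$-smooth, and the amplitude is of order $M^{-s^2}$. The same proof gives Theorem 3.6 with $s^2$ in place of $s$ in $\zeta$ and $\tau^*$. So these chains miss the minimax exponent in polynomial time on purely smooth compositions whenever $d>st$.

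## 4 Conclusion and discussion

The two kinds of contraction theorem for sparse KANs have different computational content. A generic sampler realizes Besov adaptation in polynomial time. For the dimension-free compositional exponent, it needs $\exp(n^{t/(2s+t)+o(1)})$ steps, and Theorem 3.4 gives the exponent at every intermediate budget.

The degree of our polynomial bound is large, so Theorem 3.3 is not a practical running-time guarantee. Its proof uses the freedom to add depth, and we have not proved it for layered priors. Our bounds do not match for compositions without ReLU gates when $s>1$. Finally, the lower bounds concern samplers. As in tensor PCA (Ben Arous et al., 2020a), spectral methods or a spectral initialization may do better than local dynamics.

## Appendix A. Preliminaries

The $B_l$ are nonnegative and sum to one. They reproduce polynomials of degree at most $m$. In particular, $\sum_lc_lB_l(z)=z$ with $c_l=l/2+(m+1)/4$. A spline with nondecreasing coefficients is nondecreasing.

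On a fixed bounded interval, a quadratic is therefore a single edge with $O(1)$ real coefficients. Constants are supplied by an edge from $x_1$. Fix a sum $\varphi$ of finitely many consecutive $B_l$ that equals one on $[-2d,2d]$. It has compact support and values in $[0,1]$.

For the prior of Section 2.1, the empty network has probability at least $1/2$ even before conditioning. Hence

$$\Pi(\theta=0)\ge\tfrac12,\qquad \Pi(|\omega|\ge S)\le\frac{2n^{-S}}{S!},\qquad \#\{\omega:|\omega|\le S\}\le n^{C(S+1)}. \tag{1}$$

For large $C$, the event $E_0=\{\sum_iY_i^2\le Cn\}$ has probability at least $1-e^{-n}$. On $E_0$, for $f,g\in\mathcal{UB}$ and $\sigma,\sigma'\in[\underline\sigma,\overline\sigma]$,

$$|\ell(f,\sigma)|\le Cn,\qquad |\ell(f,\sigma)-\ell(g,\sigma')|\le Cn\big(\|f-g\|_\infty+|\sigma-\sigma'|\big). \tag{2}$$

## Appendix B. Auxiliary results

### B.1 Network constructions

**Lemma B.1 (Modules).** There is $b_0(d,m)$ such that the following holds for $b\ge b_0$ and each fixed $\Lambda\ge1$. Using $O_{d,m,\Lambda}(1)$ coefficients from $\Gamma$, each function below can be computed within $n^{-2}$ for arguments in $[-\Lambda,\Lambda]$:

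1. a polynomial in at most $d+2$ variables, of degree at most $m$ in each, with coefficients bounded by $n^{2m+1}$;
2. an affine function of at most $\Lambda$ variables with coefficients bounded by $\Lambda$, or the function $\max(z,0)$;
3. $\alpha\prod_{i\le t}\psi_m(Mz_i-u_i)$, where $|\alpha|\le\Lambda$, $1\le M\le n$ and $u\in\mathbb Z^t$.

Moreover, each rectangle $Q\subset[0,1]^d$ has a node function $\chi$, using $O_{d,m}(1)$ coefficients, that vanishes off the interior of $Q$ and equals one on $Q$ except on a set of volume at most $2dn^{-3}$.

*Proof.* First allow real coefficients. As in Oh et al. (2026, Lemma B.3), quadratic edges give exact products, since $4yz=(y+z)^2-(y-z)^2$. This gives item 1. It also gives item 3, because $\psi_m(Mz-u)=B_0((Mz-u)/2)$ and only $|u|=O(n)$ is relevant. Affine functions are immediate, and $n^{-3}\operatorname{SiLU}(n^3z)$ is within $n^{-3}$ of $\max(z,0)$.

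These networks have depth bounded in terms of $(d,m)$, and their edges are $O(n^{2m+1})$-Lipschitz. Rounding to $\Gamma$ changes an edge at $z$ by at most $n^{-b}(1+|z|)$. By induction on depth, it changes the output by $O(n^{c-b})$ with $c=c(d,m)$. Take $b_0$ large.

For $Q=\prod_i[a_i,a_i']$, use

$$\chi=\varphi\Big(\sum_i\operatorname{SiLU}\big(n^4(a_i-x_i)+n\big)+\sum_i\operatorname{SiLU}\big(n^4(x_i-a_i')+n\big)\Big).$$

Only the affine maps need rounding, which moves them by at most $n^{-b}$. At points of $Q$ at distance at least $n^{-3}$ from its boundary, each SiLU term lies in $[-1,1]$, so $\chi=1$. Off the interior, one term exceeds $n/2$ and the others exceed $-1$, so $\chi=0$. ∎

**Lemma B.2 (Patching).** Let $|\omega|\le n^2$, and let $(\chi,g)$ be a $k$-patch with $k\le n$. By activating at most $2k+C$ coefficients and then changing $o$, one obtains a state $\omega'$ with

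$$|f_{\omega'}-g|\le1/n\ \text{ on }\{\chi=1\},\qquad |f_{\omega'}-f_\omega|\le1/n\ \text{ on }\{\chi=0\}.$$

Before $o$ changes, every intermediate state is acyclic and computes $f_\omega$.

*Proof.* The value $z_o$ may be very large, so we first build a bounded function $\Psi$ with $\operatorname{clip}\circ\Psi=\operatorname{clip}$ on all of $\mathbb R$.

Put $\kappa=m+2$, and let $\gamma_l$ be the projection of $c_l$ onto $[-\kappa,\kappa]$. The spline $\Psi_0=\sum_{l\in\mathbb Z}\gamma_lB_l$ is nondecreasing and is the identity on $[-1,1]$. The function $U=1-\varphi\circ\operatorname{SiLU}$ takes values in $[0,1]$. It vanishes on $(-\infty,1]$ and equals one on $[z_0,\infty)$ for some integer $z_0$. Define

$$\Psi=\sum_{l\le2z_0}(\gamma_l+\kappa)B_l-\kappa+(\kappa+1)U .$$

The sum is nonnegative and has $O(1)$ nonzero terms. We have $\Psi=\Psi_0$ on $(-\infty,1]$, $\Psi\ge\Psi_0\ge1$ on $[1,z_0]$, and $\Psi\ge1$ on $[z_0,\infty)$. So $\Psi$ has the required properties. Its only SiLU coefficient is $1\in\Gamma$, so rounding changes $\Psi$ by $O(n^{-b})$ uniformly on $\mathbb R$.

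At least $n^3-2n^2-1$ hidden nodes differ from $o$ and meet no active edge. Copy the networks for $\chi$ and $z'$, where $g=\operatorname{clip}(z')$, onto such nodes. On further unused nodes, apply Lemma B.1 to compute

$$\Psi(z_o)+\chi\cdot\big(\Psi(z')-\Psi(z_o)\big),$$

and move the output to the last node. The three arguments are bounded wherever $\chi\in\{0,1\}$, which gives the error bounds. No new edge enters a previously used node, which gives the final claim. ∎

### B.2 Approximation by patchworks

**Lemma B.3 (Besov functions).** There is $k_1(d,m)$ such that, under the smoothness conditions of Theorem 3.3, all $f_0\in\mathcal B_p^{\mathbf s}$ and $1\le N\le n$ satisfy

$$\mathcal E_{N,k_1}(f_0)\lesssim N^{-2\tilde s}+1/n.$$

*Proof.* Let $\mathcal D_j$ be the partition into dyadic rectangles with sides $2^{-\lfloor j\underline s/s_i\rfloor}$, where $\underline s=\min_is_i$. Its cardinality is $n_j\asymp2^{j\underline s/\tilde s}$. Akakpo (2012, Proposition 2) gives functions $F_j$, polynomial of coordinate degree at most $m$ on each member of $\mathcal D_j$, with $\|f_0-F_j\|_{L^p}\lesssim n_j^{-\tilde s}$. We may assume $p\le2$. Put $\delta=\tilde s-1/p+1/2>0$.

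Let $E(Q)$ be the $L^2(Q)$ distance from $f_0$ to these polynomials. For $Q\in\mathcal D_j$ and $j'>j$, equivalence of norms on polynomials and the inclusion $\ell^p\subset\ell^2$ give

$$\|F_{j'}-F_{j'-1}\|_{L^2(Q)}\lesssim n_{j'}^{1/p-1/2}\|F_{j'}-F_{j'-1}\|_{L^p(Q)} .$$

Take $\ell^p$ norms over $Q$, and sum over $j'$ with the $\min(p,1)$-triangle inequality. This yields $\sum_{Q\in\mathcal D_j}E(Q)^p\lesssim n_j^{-\delta p}$.

Following Birman and Solomyak (1967), start from the cube and subdivide each rectangle with $E(Q)>N^{-\tilde s-1/2}$. At level $j$, at most $\min\{n_j,CN(N/n_j)^{\delta p}\}$ rectangles are subdivided. These numbers sum to $O(N)$. The final partition thus has $O(N)$ members and squared error $O(N^{-2\tilde s})$.

Leave the rectangles of volume below $n^{-2}$ uncovered, at a cost of $O(1/n)$. On each other rectangle, the $L^2$ projection of the bounded function $f_0$ has bounded coefficients in local coordinates. Its coefficients in $x$ are therefore $O(n^{2m})$, and Lemma B.1 supplies the patch. Clipping does not increase the error. Apply (A2) and rescale $N$ by a constant. For bounded $N$, use the empty patchwork. ∎

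**Lemma B.4 (Compositions).** Let $1\le s\le m$. There is a constant $k_2\ge m+3$ such that all $f_0\in\mathcal C(s,t,J)$, $k_2\le k\le n$ and $1\le N\le n$ satisfy

$$\mathcal E_{N,k}(f_0)\lesssim N^{-2s/d}k^{-2s/t}+1/n .$$

*Proof.* Let $L=\lfloor N^{1/d}\rfloor$ and $L\le M\le n$. Partition the domain into cubes of side $1/L$, and fix one cube $Q$. Each gate value is a bounded Lipschitz function of $x$, with constants depending only on the class. So it varies by $O(1/L)$ on $Q$.

We approximate the gate values on $Q$ inductively, within $O(M^{-s}+1/n)$. Lemma B.1 handles affine and ReLU gates. For a smooth gate $h$, spline quasi-interpolation (de Boor and Fix, 1973) gives bounded coefficients $\alpha_u$ with

$$\sup_{y\in\mathbb R^t}\Big|h(y)-\sum_{u\in\mathbb Z^t}\alpha_u\prod_{i\le t}\psi_m(My_i-u_i)\Big|\lesssim M^{-s}.$$

Since $M^{-s}+1/n\le2/L$, the computed arguments of $h$ stay in a cube of side $O(1/L)$. Only $O((M/L)^t)$ terms are nonzero there. Implement these by Lemma B.1, with a common final node. If there are at most $n$ terms, their errors total at most $1/n$. Earlier errors grow by only a constant factor, because the gates are Lipschitz.

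Take $M=\min\{n,\lfloor cLk^{1/t}\rfloor\}$, with $c$ small and $k_2$ large. Then $M\ge L$, and the construction uses at most $k\le n$ coefficients. Pair it with the function $\chi$ for $Q$ from Lemma B.1. ∎

### B.3 The annealed chain

The next lemma is a discrete-time form of the local stationarity principle of K. Liu et al. (2024).

**Lemma B.5 (Descent).** Let $P$ be reversible with respect to a positive distribution $\pi$ on a finite set, with at most $V$ nonzero entries per row. Let $I$ be the set of $x$ for which some $y$ satisfies $P^h(x,y)\ge\gamma$ and $\pi(y)\ge\lambda\pi(x)$. For every initial law $\mu$,

$$\frac1R\sum_{r<R}\mu P^r(I)\le\frac1\gamma\Big(\frac{h\,\mathrm{KL}(\mu\|\pi)}{R}+\frac{2V^h}{\lambda}\Big).$$

*Proof.* Put $\mu_r=\mu P^r$ and $D_r=\mathrm{KL}(\mu_r\|\pi)$, which is nonincreasing in $r$. Define two laws on pairs:

$$\mathsf F(x,y)=\mu_r(x)P^h(x,y),\qquad \mathsf B(x,y)=\mu_{r+h}(y)P^h(y,x).$$

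Reversibility gives $\mathrm{KL}(\mathsf F\|\mathsf B)=D_r-D_{r+h}$.

Let $E=\{(x,y):\pi(y)\ge\lambda\pi(x)\}$. Then $\mathsf F(E)\ge\gamma\mu_r(I)$. On $E$, reversibility gives $P^h(y,x)\le1/\lambda$, so $\mathsf B(E)\le V^h/\lambda$. The variational formula for relative entropy, applied to $\mathbf 1_E$, gives $\mathsf F(E)\le\mathrm{KL}(\mathsf F\|\mathsf B)+2\mathsf B(E)$. Hence

$$\gamma\mu_r(I)\le D_r-D_{r+h}+2V^h/\lambda.$$

Sum over $r<R$. ∎

Call $\omega$ *$(k,\beta)$-stable* if $|\omega|\le n^2$ and neither of the following operations lowers $\beta\ell$ by more than $A_1k\log n$: changing $\sigma$, or attaching a $k$-patch as in Lemma B.2. In the rest of this subsection the data are fixed and satisfy $E_0$.

**Lemma B.6 (Stages end at stable states).** There are constants $A_0,A_1$ such that, if $1\le k\le n$ and $R\ge n^{A_0k}$, each stage $j<K$ ends at a $(k,\beta_j)$-stable state with probability at least $1-n^{-2}$.

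*Proof.* By (2), $\pi_\beta\le e^{Cn|\beta-\beta'|}\pi_{\beta'}$. The initial state has prior mass at least $n^{-C}$, and $P_\beta$ preserves domination by a multiple of $\pi_\beta$. Hence the law $\mu$ at any time in stage $j$ satisfies $\mu\le e^{Cn}\pi_{\beta_j}\le e^{C'n}\Pi$. It follows that $\mathrm{KL}(\mu\|\pi_{\beta_j})\le Cn$, and (1) gives $\mu(|\omega|>n^2)\le n^{-3}$.

Choose $c_0$ so that $V\le n^{c_0}$, every single-site proposal has probability at least $n^{-c_0}$, and every acyclic activation has prior ratio at least $n^{-c_0}$.

Suppose that $|\omega|\le n^2$ and $\omega$ is unstable. Follow the improving operation one coordinate at a time. Activations leave the likelihood unchanged, and the final change of $o$ or $\sigma$ is always accepted. Pad the path to a common length $h=Ck$ with proposals that change nothing. Its endpoint $\omega'$ satisfies

$$P_{\beta_j}^h(\omega,\omega')\ge n^{-2c_0h},\qquad \frac{\pi_{\beta_j}(\omega')}{\pi_{\beta_j}(\omega)}\ge n^{A_1k-c_0h}.$$

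By Lemma B.5, the stage ends at such an $\omega$ with probability at most

$$n^{2c_0h}\big(Chn/R+2n^{2c_0h-A_1k}\big).$$

This is at most $n^{-3}$ when $A_0$ and $A_1$ are large. ∎

**Lemma B.7 (Stable states fit well).** Let $\omega$ be $(k,\beta)$-stable, with $0<\beta\le1$. Take any patchwork of at most $N$ $k$-patches, with $N\ge1$, any $f^*\in\mathcal{UB}$ and any $\sigma^*\in[\underline\sigma,\overline\sigma]$. Then

$$\ell(\omega)-\ell(f^*,\sigma^*)\le C\Big(|\Xi|+\frac{Nk\log n}{\beta}\Big),$$

where

$$\Xi=\sum_{q\ge1}\sum_{X_i\in Q_q}\big[(Y_i-g_q(X_i))^2-(Y_i-f^*(X_i))^2\big]+\sum_{q\ge0}\sum_{X_i\in Z_q}(|Y_i|+1)^2 .$$

*Proof.* Compare $\omega$ with the state obtained by attaching patch $q$. The errors in Lemma B.2 affect the RSS by $O(1)$, and every squared residual lies in $[0,(|Y_i|+1)^2]$. After cancelling the observations in $\{\chi_q=0\}$, stability gives

$$\sum_{X_i\in Q_q}(Y_i-f_\omega(X_i))^2\le\sum_{X_i\in Q_q}(Y_i-g_q(X_i))^2+\sum_{X_i\in Z_q}(|Y_i|+1)^2+\frac{Ck\log n}{\beta}.$$

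Summing over $q$ and adding the observations in $Z_0$, we obtain

$$\mathrm{RSS}(f_\omega)-\mathrm{RSS}(f^*)\le\Xi+CNk\log n/\beta.$$

Stability in $\sigma$ and (2) give $\ell(\omega)\le\ell(f_\omega,\sigma^*)+Ck\log n/\beta$. Combine the two bounds. ∎

**Lemma B.8 (Domination).** Let $k$ and $R$ be as in Lemma B.6. Let $|\ell_*|\le Cn$, and put $\nu_\beta=e^{-\beta(\ell-\ell_*)}\Pi$. Suppose that $U_j\ge0$ and that $\ell-\ell_*\le U_j$ on all $(k,\beta_j)$-stable states.

Discard a run when a stage $j<K$ ends at an unstable state. The discarded probability is at most $Kn^{-2}$. After any fixed number of steps in stage $j\le K$, the sub-probability law of the remaining runs is at most $e^W\nu_{\beta_j}$, where

$$W=C\log n+\sum_{j<K}\beta_jU_j .$$

*Proof.* The first claim follows from Lemma B.6. Since $\beta_0\le1/n$, the initial law is at most $n^C\nu_{\beta_0}$. The measure $\nu_{\beta_j}$ is invariant under $P_{\beta_j}$, so domination persists during stage $j$ and after averaging over its length. On the states retained at its end,

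$$\nu_{\beta_j}=e^{\beta_j(\ell-\ell_*)}\nu_{\beta_{j+1}}\le e^{\beta_jU_j}\nu_{\beta_{j+1}}.$$

Induction on $j$ completes the proof. ∎

### B.4 Compositions that small networks cannot detect

Let $I_1,\dots,I_d$ be the cyclic intervals of length $t$ in $\{1,\dots,d\}$. Each coordinate belongs to $t$ of them. Shearer's inequality (Chung et al., 1986) states that every finite $E\subset\mathbb Z^d$ satisfies $|E|^t\le\prod_\alpha|E_{I_\alpha}|$, where $E_{I_\alpha}$ is the coordinate projection.

Take independent uniform signs $\xi_{\alpha,u}$, indexed by $\alpha\le d$ and $u\in\{0,\dots,M-1\}^{I_\alpha}$. The next lemma is a case of Blei's inequality for fractional Cartesian products (Blei, 2001). We include a proof.

**Lemma B.9.** Let $X=\sum_{\mathbf j}w_{\mathbf j}\prod_\alpha\xi_{\alpha,\mathbf j_{I_\alpha}}$, where $\mathbf j$ ranges over $\{0,\dots,M-1\}^d$. For every integer $H\ge1$,

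$$(\mathbb EX^{2H})^{1/(2H)}\le2^dH^{d/(2t)}\|w\|_2 .$$

*Proof.* Let $F,G$ be functions of the signs whose Walsh expansions use only sets with at most $H$ indices of each type $\alpha$. For $A\subset\{1,\dots,d\}$, put $\iota_A(\mathbf j)=\{(\alpha,\mathbf j_{I_\alpha}):\alpha\in A\}$, and write $\iota(\mathbf j)$ when $A$ is the full set. Then

$$\mathbb E[XFG]=\sum_A\sum_{\mathbf j}w_{\mathbf j}\,y_{A,\mathbf j},\qquad y_{A,\mathbf j}=\sum_{S:\,S\cap\iota(\mathbf j)=\iota_A(\mathbf j)}\hat F(S)\,\hat G(S\triangle\iota(\mathbf j)).$$

In the last sum, $S\triangle\iota(\mathbf j)$ contains $\iota_{A^c}(\mathbf j)$. By Cauchy–Schwarz,

$$\sum_{\mathbf j}y_{A,\mathbf j}^2\le\sum_{S,S'}\hat F(S)^2\hat G(S')^2\,\#\{\mathbf j:\iota_A(\mathbf j)\subset S,\ \iota_{A^c}(\mathbf j)\subset S'\}.$$

Each projection of the counted set onto an $I_\alpha$ has at most $H$ points, so the set has at most $H^{d/t}$ points. Thus

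$$|\mathbb E[XFG]|\le2^dH^{d/(2t)}\|w\|_2\|F\|_2\|G\|_2.$$

Taking $F=X^{i-1}$ and $G=X^i$ gives $\|X^i\|_2\le2^dH^{d/(2t)}\|w\|_2\|X^{i-1}\|_2$ for $i\le H$. Iterate. ∎

From now on, work in the setting of Section 3.3. Fix $0<\tau<\tau^*$, integers $H=n^{\tau+o(1)}$, and deterministic sets $\mathcal F\subset\mathcal{UB}$ with $|\mathcal F|\le e^H$.

**Lemma B.10 (A hard composition).** There are $f_0\in\mathcal C$ and $\delta>0$ such that

$$\|f_0\|_\infty\asymp\|f_0\|=n^{-\zeta(\tau)+o(1)},\qquad n\delta^2=o(H),\qquad |\langle f_0,F\rangle|\le\delta\|F\|\quad(F\in\mathcal F).$$

*Proof.* Fix a smooth $\varrho:\mathbb R^t\to[0,1]$ that equals one on $[0,1]^t$ and is supported in $(-1/4,5/4)^t$. Let $\operatorname{tri}$ have period four and equal $1-|z|$ on $[-2,2]$. Then $\operatorname{tri}(z+\xi-1)=\xi\operatorname{tri}(z)$ for $\xi=\pm1$. Set

$$M=\big\lceil(nH^{d/t-1}\log n)^{1/(2s+d)}\big\rceil,\qquad a=cM^{-s},$$

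$$h_\alpha(x)=\sum_u\xi_{\alpha,u}\,\varrho(Mx_{I_\alpha}-u),\qquad f_\xi=a\operatorname{tri}\Big(\sum_\alpha h_\alpha-d\Big).$$

*Membership.* At most $2^t$ terms of $h_\alpha$ are nonzero at a point, so $\|ah_\alpha\|_{C^s}\le1$ for small $c$. On the range of $\sum_\alpha ah_\alpha$, the map $y\mapsto a\operatorname{tri}(y/a-d)$ has slopes $\pm1$ and at most $d2^t+1$ kinks. Use one affine gate and one ReLU per kink, followed by one affine gate. The total number of gates is at most $d2^{t+3}$, so $f_\xi\in\mathcal C$.

*Size.* On the cell $M^{-1}(\mathbf j+[0,1]^d)$,

$$f_\xi(x)=a\Big(\prod_\alpha\xi_{\alpha,\mathbf j_{I_\alpha}}\Big)\operatorname{tri}\Big(\sum_\alpha\ \sum_{\|u-\mathbf j_{I_\alpha}\|_\infty=1}\xi_{\alpha,u}\,\varrho(Mx_{I_\alpha}-u)\Big). \tag{3}$$

The last factor equals one on the central cube of half the side length. Hence $2^{-d/2}a\le\|f_\xi\|\le\|f_\xi\|_\infty\le a$, and $a=n^{-\zeta(\tau)+o(1)}$.

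*Correlation.* Fix $F\in\mathcal F$ and $\mathbf e\in\{0,1\}^d$. Condition on all signs $\xi_{\alpha,u}$ with $u\not\equiv\mathbf e_{I_\alpha}\pmod2$. This fixes the last factor of (3) on every cell with $\mathbf j\equiv\mathbf e\pmod2$. The integral of $f_\xi F$ over these cells then has the form in Lemma B.9, with $\|w\|_2\le aM^{-d/2}\|F\|$. Summing over $\mathbf e$ gives

$$\big(\mathbb E\langle f_\xi,F\rangle^{2H}\big)^{1/(2H)}\le4^dH^{d/(2t)}aM^{-d/2}\|F\| .$$

Put $\delta=e\,4^dH^{d/(2t)}aM^{-d/2}$. By Markov's inequality, the required bound fails for a given $F$ with probability at most $e^{-2H}$. Some choice of signs therefore works for all of $\mathcal F$. Finally, $n\delta^2\lesssim H/\log n$. ∎

Write $\ell_\varnothing=\min_{\sigma\in[\underline\sigma,\overline\sigma]}\ell(0,\sigma)$.

**Lemma B.11 (Free energy).** Let the data come from the function $f_0$ of Lemma B.10. For each fixed $\epsilon>0$ there is $c>0$ with the following property. For any deterministic sub-probability measures $\mu=\mu_n$ on $\mathcal F\times[\underline\sigma,\overline\sigma]$, with probability tending to one,

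$$\int e^{\ell_\varnothing-\ell(F,\sigma)}\,d\mu\le e^{\epsilon H}\int e^{-cn\|F\|^2}d\mu+e^{-cn}.$$

*Proof.* Put $G(F)=\ell(0,\sigma_0)-\ell(F,\sigma_0)$. Integrating out the Gaussian noise gives

$$\mathbb Ee^{(1-\eta)G(F)}=\Big(\int e^{V}dP_X\Big)^n,\qquad V=\frac{(1-\eta)(2f_0F-\eta F^2)}{2\sigma_0^2}.$$

Fix $0<\eta\le\eta_0$, where $\eta_0\le1/2$ is a small constant. For large $n$ we have $\|f_0\|_\infty\le\eta$, so $|V|\le C\eta|F|\le1$. Using $e^V\le1+V+V^2$ and Lemma B.10,

$$\mathbb Ee^{(1-\eta)G(F)}\le\exp\big(Cn\delta\|F\|-2c_1\eta n\|F\|^2\big)\le\exp\big(o(H)-c_1\eta n\|F\|^2\big), \tag{4}$$

uniformly over $\mathcal F$. Taking $\eta=\eta_0$ and a union bound shows that $\max_{\mathcal F}G\le6H$ with probability tending to one.

Now take $\eta=\min(\eta_0,\epsilon/14)$, and write $v=\sigma_0^2/\sigma^2$. Then

$$\ell_\varnothing-\ell(F,\sigma)=vG(F)-\big(\ell(0,\sigma)-\ell_\varnothing\big). \tag{5}$$

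If $|v-1|\le\eta$, the right side is at most $(1-\eta)G(F)+12\eta H$.

For the other values of $v$, put $\hat v=\sum_iY_i^2/(n\sigma_0^2)$, which tends to one in probability. With probability tending to one, uniformly over these values,

$$\ell(0,\sigma)-\ell_\varnothing\ge\ell(0,\sigma)-\ell(0,\sigma_0)=\frac n2\big[(v-1)\hat v-\log v\big]\ge2cn .$$

Since $H=o(n)$, the right side of (5) is then at most $-cn$. In both cases,

$$e^{\ell_\varnothing-\ell(F,\sigma)}\le e^{12\eta H}e^{(1-\eta)G(F)}+e^{-cn}.$$

Integrate against $\mu$. Apply (4) and Markov's inequality with factor $e^{\eta H}$, decreasing $c$ if needed. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 3.2

For each $j<K$, fix $N_j\ge1$ and a patchwork attaining $\mathcal E_j=\mathcal E_{N_j,k}(f_0)$. Let $\Xi_j$ be the quantity in Lemma B.7 with $(f^*,\sigma^*)=(f_0,\sigma_0)$.

Expanding the squares writes $\Xi_j$ as a sum of two terms. One is nonnegative with mean $O(n\mathcal E_j)$. The other is linear in the noise and has second moment $O(n\mathcal E_j)$. Hence $\mathbb E|\Xi_j|\lesssim n\mathcal E_j+1$.

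Put $\bar\ell=\ell-\ell(f_0,\sigma_0)$. On $E_0$, Lemmas B.7 and B.8 show that, after discarding probability $Kn^{-2}$, the law $\tilde\mu$ of $\omega_r$ satisfies

$$\tilde\mu\le e^{W-\bar\ell}\,\Pi,\qquad W=C\log n+C\sum_{j<K}\big(\beta_j|\Xi_j|+N_jk\log n\big). \tag{6}$$

In particular, $\tilde\mu(\bar\ell>W+\log n)\le1/n$.

Next we bound the size of the network. Since $\mathbb Ee^{-\bar\ell(\omega)}=1$, the variable

$$Z=\sum_\omega\Pi(\omega)e^{-\bar\ell(\omega)}n^{|\omega|/2}$$

has bounded mean by (1). Thus $Z\le n$ with probability $1-O(1/n)$. On this event, (6) and Markov's inequality give

$$\tilde\mu\big(\tfrac12|\omega|\log n>W+2\log n\big)\le1/n .$$

Let $\rho^2(\omega)=\|f_\omega-f_0\|^2+(\sigma-\sigma_0)^2$. The Hellinger affinity of two Gaussian laws gives

$$\mathbb Ee^{-\bar\ell(\omega)/2}=\left[\sqrt{\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}}\int\exp\Big(-\frac{(f_\omega-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big)dP_X\right]^n\le e^{-cn\rho^2(\omega)} .$$

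By Markov's inequality and the counting bound in (1), with probability at least $1-1/n$,

$$cn\rho^2(\omega)\le\tfrac12\bar\ell(\omega)+C(|\omega|+1)\log n\qquad\text{for all }\omega .$$

Combining the three bounds, $n\rho^2(\omega_r)\lesssim W+\log n$ outside an event of probability $O(1/n)$. Since $\rho$ is bounded,

$$\mathbb E\rho^2(\omega_r)\lesssim\frac{\mathbb EW+\log n}{n}\lesssim\sum_{j<K}\Big(\beta_j\mathcal E_j+\frac{N_jk\log n}{n}\Big).$$

Optimize over the $N_j$. Jensen's inequality gives the claim for $\hat f$. ∎

### C.2 Proof of Theorem 3.3

Take $k=k_1$, $A=A_0k_1$ and $N_j=\lceil(n\beta_j/\log n)^{1/(2\tilde s+1)}\rceil$. By Lemma B.3, the $j$th term in Theorem 3.2 is at most a constant times

$$\beta_j^{1/(2\tilde s+1)}\Big(\frac{\log n}{n}\Big)^{2\tilde s/(2\tilde s+1)}+\frac{\log n}{n}.$$

The first terms form a geometric series. The second terms total $O(\log^2n/n)$, which is of smaller order. ∎

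### C.3 Proof of Theorem 3.6

Let $k=\lceil n^\tau\rceil$. For the prior of Section 2.1, take $\mathcal F=\{f_\omega:|\omega|\le2k\}$.

For a layered prior, the slab tails give a polynomial bound $\overline B$ with $\Pi(\|\theta\|_\infty>\overline B)\le e^{-n^2}$. By Oh et al. (2026, Lemma B.15), the clipped networks with $|\omega|\le2k$ and $\|\theta\|_\infty\le\overline B$ have a sup-norm $1/n$-net in $\mathcal{UB}$ of log-cardinality $O(k\log n)$. Take this net as $\mathcal F$.

In both cases $|\mathcal F|\le e^H$ with $H=\lceil C_1k\log n\rceil$. Choose $f_0$ by Lemma B.10. Both priors satisfy

$$\Pi(|\omega|\ge k)\le2/k!\le e^{-3\epsilon H}$$

for some fixed $\epsilon>0$. Define $\nu_\beta=e^{\beta(\ell_\varnothing-\ell)}\Pi$ and

$$\mathcal W_1=\{k\le|\omega|\le2k\},\qquad \mathcal W_2=\{|\omega|<k,\ \|f_\omega\|^2>C_2H/n\}.$$

Apply Lemma B.11 to the images in $\mathcal F\times[\underline\sigma,\overline\sigma]$ of the restrictions of $\Pi$ to these two sets. In the layered case, (2) shows that passing to the net changes $\ell$ by $O(1)$, and that the states with $\|\theta\|_\infty>\overline B$ have $\nu_1$-mass at most $e^{Cn-n^2}$.

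Choose $C_2$ so that $cn\|F\|^2\ge3\epsilon H$ on the image of $\mathcal W_2$. For each set, the integral on the right of Lemma B.11 is then at most $e^{-3\epsilon H}$. So, with probability tending to one,

$$\nu_1(\mathcal W_1\cup\mathcal W_2)\le e^{-\epsilon H},\qquad \nu_\beta(\mathcal W_1)\le e^{-\epsilon H}\quad(0\le\beta\le1). \tag{7}$$

The second bound follows from Hölder's inequality, $\nu_\beta(\mathcal W_1)\le\Pi(\mathcal W_1)^{1-\beta}\nu_1(\mathcal W_1)^\beta$.

Both priors give mass at least $1/4$ to $\theta=0$. They give mass at least $c/n$ to the values of $\sigma$ within $C/n$ of the minimizer defining $\ell_\varnothing$. Thus $\nu_1(\theta=0)\gtrsim1/n$ by (2), and the initial law is at most $Cn\nu_1$. By invariance, this holds at every time.

The probability of visiting $\mathcal W_1\cup\mathcal W_2$ within $e^k$ steps is therefore at most $Cne^{k-\epsilon H}=o(1)$. The chain cannot reach size $k$ or more without visiting $\mathcal W_1$. So with probability tending to one, every visited function satisfies $\|f\|^2\le C_2H/n$.

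Finally,

$$1-\tau>1-\tau^*=\frac{2s}{2s+t}\ge2\zeta(\tau),$$

so $H/n=o(\|f_0\|^2)$. ∎

### C.4 Proof of Theorem 3.4

Take $A\ge A_0k_2$.

*Upper bound.* Put $\tau'=\min(\tau,\tau^*)$ and

$$k=\max\Big\{k_2,\Big\lfloor\frac{n^{\tau'}}{A_0\log n}\Big\rfloor\Big\},\qquad N=\big\lceil(nk^{-1-2s/t})^{d/(2s+d)}\big\rceil .$$

Then $R\ge n^{A_0k}$. Also $k\le n^{\tau^*}$, so the quantity inside the ceiling lies in $[1,n]$. Theorem 3.2 and Lemma B.4 give

$$\mathbb E\|\hat f-f_0\|^2\lesssim N^{-2s/d}k^{-2s/t}+\frac{Nk\log^2n}{n}\lesssim\big(nk^{d/t-1}\big)^{-2s/(2s+d)}\log^2n .$$

Since $k=n^{\tau'+o(1)}$, the last expression is $n^{-2\zeta(\tau)+o(1)}$.

*Lower bound for $\tau\ge\tau^*$.* The class $\mathcal C$ contains a Hölder ball in $t$ variables. Every estimator, including a randomized one, has worst-case squared error at least $cn^{-2s/(2s+t)}$ on that ball (Stone, 1982).

*Lower bound for $\tau<\tau^*$.* Fix $\tau''\in(\tau,\tau^*)$. Take $k$, $H$, $f_0$, $\mathcal W_1$ and $\mathcal W_2$ from Appendix C.3, with exponent $\tau''$. Then $R\le e^k$.

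The pair $(\chi,g)=(1,0)$ is a $k_2$-patch. Apply Lemma B.7 to this single patch, with $f^*=0$ and with $\sigma^*$ attaining $\ell_\varnothing$. Here $\Xi=0$, so every $(k_2,\beta_j)$-stable state satisfies

$$\ell-\ell_\varnothing\le C\log n/\beta_j.$$

Now apply Lemma B.8 with patch size $k_2$ and $\ell_*=\ell_\varnothing$. After discarding probability $Kn^{-2}$, the law at every time in stage $j$ is at most $e^{C\log^2n}\nu_{\beta_j}$.

By (7) and a union bound over times, the probability of visiting $\mathcal W_1$ in any stage, or $\mathcal W_2$ in the final stage, before the output is formed is at most

$$o(1)+(K+1)(R+1)\,e^{C\log^2n-\epsilon H}=o(1).$$

Otherwise $\|f_{\omega_r}\|^2\le C_2H/n=o(\|f_0\|^2)$ for all $r\le R$. Every convex combination of these functions then satisfies $\|\hat f-f_0\|\ge\|f_0\|/2$.

The worst-case risk is thus at least $n^{-2\zeta(\tau'')+o(1)}$. Let $\tau''\downarrow\tau$ and use the continuity of $\zeta$. ∎
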